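# The realizable information flows between the subnetworks of a complex network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang's bulk information flow attaches a rate $T_{A\to B}$ to each ordered pair of disjoint subnetworks of a stochastic network. This study determines which families of rates can occur together in a steady state. For every number of nodes the answer is, up to boundary points, an explicit polyhedral cone that depends on the type of noise. With independent additive noise, the only constraint is that the flows into the subnetworks from their complements form a cooperative game with a population monotonic allocation scheme. If the noise amplitudes may depend on the whole state, the game need only have a nonempty core. If all the noises are correlated, however weakly, there is no constraint. Every interior point is realized exactly, with one scalar variable per node. The problem is also solved for linear networks with vector nodes and, under periodic forcing, for any prescribed wiring in which one of every two nodes can reach the other.

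## I. Introduction

A large system can be divided into subsystems in many ways. A brain may be studied by neurons, regions or hemispheres, and a climate field by grid points or ocean basins. Building on [2, 3], Liang [1] derived the information flow $T_{A\to B}$ between any two disjoint groups of components. A network with $n$ nodes thus carries $3^n-2^{n+1}+1$ flows, all generated by the same dynamics. Which values can they take together?

One might guess that the bulk flows follow the componentwise ones, and this expectation is used for the validation in [1]. One might also guess that signed quantities obey no law at all. Under independent noise, both guesses turn out to be wrong.

Work since [1] has supplied nonlinear estimators [4, 5] and an infinite-dimensional theory [6], but to our knowledge has not addressed this question. The closest results belong to stochastic thermodynamics, which uses a different information flow. There the flows of the individual nodes sum to zero in a steady state [7, 8]; see [9] for a recent rigorous treatment of jump processes. The two notions are compared in [10, 11].

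Our necessary conditions combine that sum rule with the projection argument behind Carlen's superadditivity of Fisher information [12]. They lead to cones known in game theory [13–15], a language used for other information inequalities in [16].

The main work of this study is the converse, namely that there are no other constraints. The analogous problem for joint entropies is open for four variables, and its cone is known not to be polyhedral [17]. Our constructions use the secret sharing scheme of Ito, Saito and Nishizeki [18], and the standard device of adding a current that preserves the steady density (e.g., [19]).

Section II derives the constraints, and Section III proves that they are complete. Linear networks are treated in Section IV. Section V checks the results on small networks and compares bulk with componentwise flows. Section VI gives a summary.

## II. Constraints on the information flows in a steady state

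Let $N=\{1,\dots,n\}$ with $n\ge2$, and let node $i$ have state $x_i\in\mathbb R^{d_i}$. Consider the Itô system
$$dx=F(x)\,dt+b(x)\,dw,\qquad G=bb^T>0 .$$
For $B\subseteq N$ put $L_B=F_B\cdot\nabla_B+\frac12G_{BB}:\nabla_B^2$, so that $L=L_N$ is the generator. Write $|v|_G^2=v^TGv$. Vectors and matrices indexed by $B$ are padded with zeros when necessary.

A *steady state* is a positive probability density $\rho$ with $L^*\rho=0$ and all moments finite. Its marginals are $\rho_S$, and $\rho_{A|B}=\rho_{A\cup B}/\rho_B$. We assume that $F$, $G$ and all $\log\rho_S$ are smooth and grow at most polynomially, together with their first two derivatives. This justifies the integrations by parts below.

The formula of [1, Theorem II.1], which we take as the definition, is
$$T_{A\to B}=\int\rho_{A|B}\,L_B^*\rho_{A^c}\,dx=\int\rho_{A^c}\,L_B\rho_{A|B}\,dx .\tag{1}$$
The second form also appears in [5]. We call the family $T=(T_{A\to B})$, indexed by disjoint nonempty $A,B$, a *table*. Its *inflow* is the set function
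$$f(B)=T_{B^c\to B},\qquad f(\emptyset)=f(N)=0 .$$
The noise is *independent* if $G$ is block diagonal with respect to the nodes. It is *local* if, moreover, $G_{ii}$ depends only on $x_i$. Independent additive noise is local.

Put $h=\rho/\rho_B$. By (1),
$$f(B)=E[L_Bh/h]=E[L_B\log h]+\tfrac12E|\nabla_B\log h|_G^2 .$$
Stationarity gives $E[L_B\log\rho_B]=E[L\log\rho_B]=0$, so
$$f(B)=E[L_B\log\rho]+\tfrac12E\,\bigl|\nabla_B\log(\rho/\rho_B)\bigr|_G^2 .\tag{2}$$
For $i\in B$ let $s_i^B=\nabla_i\log\rho_B$. Integrating by parts against test functions of $x_B$ shows that
$$s_i^B=E[s_i^N\mid x_B].\tag{3}$$

If the noise is independent, then $L_B=\sum_{i\in B}L_i$, and (2) becomes
$$f(B)=\sum_{i\in B}y_i(B),\qquad y_i(B)=m_i+\tfrac12E|s_i^N-s_i^B|^2_{G_{ii}} .\tag{4}$$
Here $m_i=E[L_i\log\rho]$ is the thermodynamic flow of [8], and $\sum_im_i=E[L\log\rho]=0$.

If the noise is local, then by (3) the expectation in (4) is the squared $L^2$ distance from $G_{ii}^{1/2}s_i^N$ to the functions of $x_B$. It can only decrease as $B$ grows.

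Among the set functions vanishing at $\emptyset$ and $N$, we therefore single out three classes.

- $\mathcal M$ consists of the additive functions $m(B)=\sum_{i\in B}m_i$ with $\sum_im_i=0$.
- $\mathcal K$ consists of the $f$ such that $f\ge m$ for some $m\in\mathcal M$.
- $\mathcal P$ consists of the $f$ of the form $f(B)=\sum_{i\in B}y_i(B)$, where $y_i(B)\ge y_i(B')$ whenever $i\in B\subseteq B'$.

Viewed as cost games, the members of $\mathcal K$ have a nonempty core [13], and those of $\mathcal P$ have a population monotonic allocation scheme [14]. We have proved the following.

**Theorem II.1.** *In a steady state, $f\in\mathcal K$ if the noise is independent, and $f\in\mathcal P$ if it is local.*

Two consequences are worth recording. With independent noise and $N=X\sqcup Y$,
$$T_{X\to Y}+T_{Y\to X}\ge0 .\tag{5}$$
By (4), equality holds exactly when $x_X$ and $x_Y$ are independent, and then both flows vanish. With local noise and disjoint $B,B'$,
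$$f(B\cup B')\le f(B)+f(B').\tag{6}$$
Thus merging the parts of a partition never increases their total inflow.

We shall need generators for $\mathcal P$. Let $\mathcal D$ be a nonempty family of proper subsets of $N\setminus\{i\}$ that is closed under taking subsets. Put $e_{i,\mathcal D}(B)=1$ if $i\in B$ and $B\setminus\{i\}\in\mathcal D$, and $e_{i,\mathcal D}(B)=0$ otherwise. Decomposing $y_i(B)-y_i(N)$ into indicators of its superlevel sets gives, as in [14],
$$\mathcal P=\mathcal M+\operatorname{cone}\{e_{i,\mathcal D}\}.\tag{7}$$
If all the $y_i$ are strictly decreasing, then $f$ is interior to $\mathcal P$, because a small change in $f(B)$ can be shared equally among the members of $B$.

Finally, write $[u]$ for the class of a set function $u$ modulo additive functions. For any *constant* $G$, integration by parts in (2), together with (3), gives
$$f(B)=-\sum_{i\in B}E[\nabla_i\cdot F_i]-\tfrac12J_\rho(B),\qquad J_\rho(B)=\int\frac{|\nabla\rho_B|_G^2}{\rho_B}\,dx_B .\tag{8}$$
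In that case $[f]=-\frac12[J_\rho]$ depends only on $\rho$ and $G$.

## III. Realization of prescribed information flows

All nodes are scalar in this section. Given a table, we look for a density and a noise that produce the right class $[f]$. The remaining entries are then corrected by a current that leaves the density unchanged. We begin with the correction.

### A. Circulating currents

Given $\rho$ and $G$, the drift $F^0_i=(2\rho)^{-1}\sum_j\partial_j(G_{ij}\rho)$ makes $\rho$ steady. So does $F^0+\rho^{-1}\operatorname{div}\Psi$, where $\Psi$ is any smooth, compactly supported, antisymmetric matrix field and $(\operatorname{div}\Psi)_i=\sum_j\partial_j\Psi_{ij}$. By (1), the added term changes the table by
$$(\Lambda_\rho\Psi)_{A\to B}=\int\frac{\rho_{A^c}\rho_{A|B}}{\rho}\,\operatorname{div}\Psi\cdot\nabla_B\log\rho_{A|B}\,dx .\tag{9}$$

Let $\mathcal Z$ be the space of tables with inflow in $\mathcal M$. For $A=B^c$, the integrand in (9) is $\operatorname{div}\Psi\cdot(\nabla_B\log\rho-\nabla\log\rho_B)$. Since $\operatorname{div}\Psi$ is orthogonal to gradients, the integral is additive in $B$ and vanishes for $B=N$. So $\Lambda_\rho$ maps into $\mathcal Z$.

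**Lemma III.1.** *Let $\gamma$ be the centered Gaussian density with covariance $\Sigma=I+\frac1n\mathbf 1\mathbf 1^T$. Then $\Lambda_\gamma$ maps onto $\mathcal Z$.*

*Proof.* Let $(c_{A,B})$ annihilate the image. We show that it annihilates $\mathcal Z$. Put $\pi_{A,B}=\gamma_{A^c}\gamma_{A|B}$. By (9), the vector field
$$\omega=\sum_{A,B}c_{A,B}\,\frac{\pi_{A,B}}{\gamma}\,\nabla_B\log\gamma_{A|B}$$
is curl-free, that is, $\partial_j\omega_i=\partial_i\omega_j$.

Let $C=(A\cup B)^c$. The density $\pi_{A,B}$ is a centered Gaussian with inverse covariance $\Sigma_{A\cup B}^{-1}+\Sigma_{B\cup C}^{-1}-\Sigma_B^{-1}$, where
$$\Sigma_S^{-1}=I_S-\frac{\mathbf 1_S\mathbf 1_S^T}{n+|S|}.$$
The entries between $A$ and $C$ are zero. All other off-diagonal entries are negative, since
$$\frac1{n+|A\cup B|}+\frac1{n+|B\cup C|}\ge\frac1n>\frac1{n+|B|}.$$
Hence $\pi_{A,B}=\gamma$ exactly when $C=\emptyset$, and otherwise $\pi_{A,B}$ determines the unordered pair $\{A,C\}$.

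Exponentials of distinct quadratic forms are linearly independent over the polynomials, as one sees by comparing growth along generic lines through the origin. So each group of terms in $\omega$ with a common $\pi_{A,B}$ is curl-free by itself.

A group with $C\ne\emptyset$ equals $(\pi_{A,B}/\gamma)\,\ell$, where
$$\ell=c_{A,B}\nabla_B\log\gamma_{A|B}+c_{C,B}\nabla_B\log\gamma_{C|B}.$$
Take $i\in B$ and $j\in A$. Since $\ell_j\equiv0$ and $\ell(0)=0$, the curl condition at the origin gives
$$0=\partial_j\ell_i=\frac{c_{A,B}}{n+|A\cup B|}.$$

Only the coefficients $c_B=c_{B^c,B}$ remain, and $\omega=\sum_Bc_B(\nabla_B\log\gamma-\nabla\log\gamma_B)$. With $\kappa_i=\sum_{B\ni i}c_B$, the curl condition is $(\kappa_i-\kappa_j)\partial_i\partial_j\log\gamma=0$. All the $\kappa_i$ are therefore equal, and $\sum_Bc_Bm(B)=\sum_i\kappa_im_i=0$ for every $m\in\mathcal M$. ∎

A distant copy of $\gamma$ passes this property on to other densities. Fix $0<\eta<1$ and let
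$$\rho=(1-\eta)\nu+\eta\,\gamma(\cdot+R\mathbf 1).\tag{10}$$
The density $\nu$ may depend on $R$. We require that, for each nonempty $S$, the marginal $\nu_S(\cdot-R\mathbf 1)$ tend to zero locally in $C^1$ as $R\to\infty$.

Choose fields $\Psi^k$ whose images under $\Lambda_\gamma$ form a basis of $\mathcal Z$. Formula (9) is unchanged when all marginals are multiplied by $\eta$. So the images of $\Psi^k(\cdot+R\mathbf 1)$ under $\Lambda_\rho$ converge to that basis, and $\Lambda_\rho$ is onto $\mathcal Z$ for large $R$.

*It therefore suffices to obtain the right class $[f]$ with a density of the form (10) and $R$ large.*

### B. Additive noise

Fix a constant $G>0$. By a *mixture* we mean a finite mixture of nondegenerate Gaussians. Write $J(\phi)=\int|\nabla\phi|_G^2/\phi$.

**Lemma III.2.** *Let $\phi_\alpha$ be finitely many mixtures, and let $z_\alpha$ be distinct points. As $R\to\infty$,*
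$$J\Bigl(\sum_\alpha p_\alpha\phi_\alpha(\cdot-Rz_\alpha)\Bigr)\longrightarrow\sum_\alpha p_\alpha J(\phi_\alpha),$$
*uniformly over probability vectors $p$.*

*Proof.* By convexity of $J$, the left side never exceeds the right. For the lower bound, take any sequence $R\to\infty$ along which $p$ converges. Balls of fixed radius about the points $Rz_\alpha$ are eventually disjoint. On the $\alpha$th ball the recentered density converges in $C^1$ to $p_\alpha\phi_\alpha$. Sum over the $\alpha$ with positive limiting weight, and then let the radius grow. ∎

Let $\mathcal J$ be the set of classes $-\frac12[J_\rho]$ with $\rho$ a mixture. Dilating $\rho$ shows that $\mathcal J$ is a cone. Lemma III.2, applied to each marginal with $z_\alpha=\alpha\mathbf 1$, shows that its closure $\bar{\mathcal J}$ is convex.

We claim that $\bar{\mathcal J}$ contains each $[e_{i,\mathcal D}]$. Let $U_1,\dots,U_k$ be the maximal members of $\mathcal D$. Take independent fair signs $\sigma_1,\dots,\sigma_k$, with product $\sigma$. Following [18], give each node $j\ne i$ the signs $\sigma_l$ for which $j\notin U_l$, encoded as an integer $z_j$. A set in $\mathcal D$ misses some sign, so its labels are independent of $\sigma$. Any other subset of $N\setminus\{i\}$ holds all the signs.

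Put $z_i=0$ and, with independent standard Gaussians $\xi_j$, let $\rho$ be the law of
$$x_i=\sigma+\xi_i,\qquad x_j=Rz_j+\xi_j\quad(j\ne i).$$
Given $z_B$, the coordinates of $x_B$ are independent, so the off-diagonal entries of $G$ do not contribute to their Fisher information. Each coordinate is a unit Gaussian, except that when $e_{i,\mathcal D}(B)=1$ the coordinate $x_i$ has density proportional to $e^{-x^2/2}\cosh x$. That density has Fisher information $1-\theta$, where $\theta=E\operatorname{sech}^2x_i>0$. By Lemma III.2,
$$J_\rho(B)\longrightarrow\sum_{j\in B}G_{jj}-\theta\,G_{ii}\,e_{i,\mathcal D}(B).$$
This proves the claim, and (7) gives $\bar{\mathcal J}\supseteq[\mathcal P]$.

Suppose in addition that $G$ has no zero entry, and let $G^\circ$ be its off-diagonal part. For the Gaussian with covariance $I+tG^\circ$,
$$J_\rho(B)=\operatorname{tr}G_{BB}-t\sum_{i,j\in B,\ i\ne j}G_{ij}^2+O(t^2).$$
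Thus $[J_\rho]=t[q]+O(t^2)$, where $q(B)=\sum_{i\in B}\sum_{j\notin B}G_{ij}^2$, and so $-[q]\in\bar{\mathcal J}$. The inner sums in $q$ decrease strictly with $B$, so $q$ is interior to $\mathcal P$. A convex cone containing an interior point and its negative is the whole space. In this case, then, $\bar{\mathcal J}$ is the whole space.

It remains to attain each interior point $v$ of $\bar{\mathcal J}$ exactly. Choose a full-dimensional simplex $\Delta$ with $v$ in its interior and with vertices $v_0,\dots,v_r\in\mathcal J$, arising from mixtures $\phi_0,\dots,\phi_r$. For $u=\sum_\alpha p_\alpha v_\alpha\in\Delta$, define $\rho^u$ by (10) with
$$\nu=\sum_{\alpha=0}^rp_\alpha\phi_\alpha(\cdot-R\alpha\mathbf 1).$$
The map $\Theta(u)=-\frac12[J_{\rho^u}]$ is continuous, by dominated convergence.

Take $\eta$ small and then $R$ large. By Lemma III.2, $|\Theta(u)-u|<\operatorname{dist}(v,\partial\Delta)$ throughout $\Delta$. The convergence required in (10) is uniform in $u$, so every $\Lambda_{\rho^u}$ is onto $\mathcal Z$. By Brouwer's theorem the map $u\mapsto v+u-\Theta(u)$ has a fixed point in $\Delta$, and there $\Theta(u)=v$.

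### C. State-dependent noise

Let $f$ be interior to $\mathcal K$. Then $f=m+p$ with $m\in\mathcal M$ and $p(S)>0$ for all nonempty $S\ne N$. If $G=g(x)I$, then by (4) the inflow is, modulo $\mathcal M$,
$$\Phi^g(B)=\tfrac12E\bigl[g\,|\nabla_B\log(\rho/\rho_B)|^2\bigr].$$
This is linear in $g$, and we need $\Phi^g=p$.

For each nonempty $S\ne N$ choose bounded open intervals $V_S,V_S'$, all of them disjoint. Choose a nonzero $\psi_S\in C_c^\infty(V_S)$ with integral $0$, and $\chi_S\in C_c^\infty(V'_S)$ with integral $1$. Let $\phi$ be the standard Gaussian density. For small $t>0$,
$$\nu=\phi+t\sum_S\ \prod_{j\in S}\psi_S(x_j)\prod_{j\notin S}\chi_S(x_j)$$
is a positive probability density.

Consider its marginals on the cube $V_S^n$. Only the term indexed by $S$ can contribute there. That term integrates to zero if $B\not\supseteq S$, and vanishes on the cube if $B\supsetneq S$. So on this cube $\nu_B=\phi_B$ for all $B\ne S$, while $\nu_S=\phi_S+t\prod_{j\in S}\psi_S(x_j)$. It follows that $\nabla_B\log(\nu/\nu_B)$ vanishes identically on the cube for $B\ne S$, but not for $B=S$. Choose $0\le\beta_S\in C_c^\infty(V_S^n)$, positive at a point where the gradient for $B=S$ is nonzero.

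Take $\rho$ as in (10), with $\eta=\frac12$. As $R\to\infty$, the function $\Phi^{\beta_S}$ tends to a positive multiple of the indicator of $B=S$. For large $R$, then, $p$ is interior to the cone generated by the $\Phi^{\beta_S}$. Fix such an $R$. For small $\epsilon>0$ we can write $p-\epsilon\Phi^1=\sum_S\lambda_S\Phi^{\beta_S}$ with $\lambda_S\ge0$. The function $g=\epsilon+\sum_S\lambda_S\beta_S$ gives $\Phi^g=p$.

In all these constructions each marginal agrees with a mixture outside a compact set, so the assumptions of Section II hold. The drift is smooth with at most linear growth, and the noise is bounded and uniformly elliptic. The diffusion is therefore nonexplosive, and $\rho$ is its unique invariant density. Together, Subsections A–C prove the main result.

**Theorem III.3.** *Let $T$ be any table, with inflow $f$. In each of the following cases, $T$ is exactly the table of the unique steady state of a smooth network with $n$ scalar nodes.*

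*(a) $f$ is interior to $\mathcal P$. Any constant $G>0$ may be prescribed, for example $G=I$.*

*(b) $f$ is interior to $\mathcal K$. One may take $G=g(x)I$, with a suitable $g>0$ that is constant outside a compact set.*

*(c) $f$ is arbitrary. Any constant $G>0$ without zero entries may be prescribed.*

With Theorem II.1, this identifies the closure of the set of tables for each type of noise. The word "interior" cannot be dropped: for $n=2$, the equality case of (5) excludes $T_{1\to2}=-T_{2\to1}\ne0$.

By (7), we also obtain every linear inequality valid under local noise. These are the inequalities $\sum_Bc_BT_{B^c\to B}\ge0$ for which $\sum_{B\ni i}c_B$ is independent of $i$ and $\sum_Bc_Be_{i,\mathcal D}(B)\ge0$ for all $i,\mathcal D$. The dual of $\mathcal P$ is studied in [15].

## IV. Information flows between linear subsystems

Let $F=ax$, let the noise be independent and additive, and let the state be Gaussian with covariance $\Sigma$. The node dimensions $d_i$ are now unrestricted. The formula of [1, Theorem III.1] can be written as
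$$T_{A\to B}=\sum_{j\in A}T_{j\to B},\qquad T_{j\to B}=\operatorname{tr}\bigl(a_{Bj}\Sigma_{jB}\Sigma_B^{-1}\bigr).\tag{11}$$
Let $\mathcal V$ be the space of tables that are additive in the source in this way.

### A. Steady networks

**Theorem IV.1.** *Every steady linear network has $T\in\mathcal V$ and $f\in\mathcal P$. Conversely, every $T\in\mathcal V$ with $f$ interior to $\mathcal P$ is the table of such a network.*

*Proof.* Only the converse needs proof. Placing two networks side by side, node by node, adds their tables, and rescaling time rescales a table. So the tables form a convex cone $\mathcal C$. A convex set contains the interior of its closure, so it suffices to show that $\bar{\mathcal C}=\{T\in\mathcal V:f\in\mathcal P\}$. We use the fact that, for antisymmetric $Q$, the drift $a=(Q-\frac12G)\Sigma^{-1}$ has steady covariance $\Sigma$.

*Step 1: $\bar{\mathcal C}\supseteq\mathcal V\cap\mathcal Z$.* Take scalar nodes and let $G\to0$. Both $Q$ and $-Q$ are allowed, so $\bar{\mathcal C}$ contains the span of the tables (11) with $a=Q\Sigma^{-1}$. Let $(c_{j,B})$ annihilate this span. Let $D_B$ be the diagonal matrix with entries $c_{j,B}$ for $j\notin B$ and $0$ for $j\in B$. Then
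$$M(\Sigma)=\sum_B\Sigma^{-1}D_B\,\Sigma\,\Sigma_B^{-1}$$
satisfies $\operatorname{tr}(QM)=0$ for all $Q$, so it is symmetric for every $\Sigma>0$.

Put $\Sigma=I-tuu^T$ with $u_i^2=2^i$. The symmetry holds for small $t$, and hence as an identity of rational functions of $t$. We have
$$\Sigma_S^{-1}=I_S+\frac{t\,u_Su_S^T}{1-t|u_S|^2},$$
and the numbers $|u_S|^2$ are distinct. Taking the residue at $t=|u_B|^{-2}$ shows that $\Sigma^{-1}D_B\Sigma u_Bu_B^T$ is symmetric there. So $D_B\Sigma u_B$ is a multiple of $\Sigma u_B=-u_{B^c}$. This means that $c_{j,B}=c_B$ does not depend on $j$.

Now $M=\sum_Bc_B\Sigma_B^{-1}-\Sigma^{-1}\operatorname{diag}(\kappa)$, with $\kappa_i=\sum_{B\ni i}c_B$. Symmetry forces the $\kappa_i$ to be equal, so $c$ annihilates $\mathcal V\cap\mathcal Z$.

*Step 2: the generators.* The closed convex cone $\bar{\mathcal C}$ contains the kernel of $T\mapsto[f]$ on $\mathcal V$, so its image under this map is closed. It is therefore enough to approximate each $[e_{i,\mathcal D}]$.

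With $U_1,\dots,U_k$ as before, take independent standard Gaussians $\xi,\zeta_l,\xi_{jl}$, and put $x_i=\xi+\epsilon^{-1}\sum_l\zeta_l$. Each node $j\ne i$ has $k$ coordinates. The $l$th is $\zeta_l+\epsilon^2\xi_{jl}$ if $j\notin U_l$, and $\xi_{jl}$ otherwise. The covariance $\Sigma$ is nondegenerate.

For $S\subseteq N\setminus\{i\}$, the variance of $x_i$ given $x_S$ is at least $\epsilon^{-2}$ if $S\in\mathcal D$. Otherwise it lies in $[1,1+k\epsilon^2]$. Hence, as $\epsilon\to0$,
$$(\Sigma_B^{-1})_{ii}\longrightarrow 1_{i\in B}-e_{i,\mathcal D}(B).\tag{12}$$
Take $Q=0$ and $G_{ii}=1$, and let the other noise intensities tend to zero. Then let $\epsilon\to0$. By (8), $[f]\to\frac12[e_{i,\mathcal D}]$. ∎

### B. Networks with a prescribed wiring

Let $W$ be a directed graph on $N$. For $i\ne j$, require $a_{ij}=0$ unless $j\to i$ is an edge. Then $T_{j\to B}=0$ whenever $j$ has no edge into $B$. This is the principle of nil causality [1, Theorem II.2], and it defines a subspace $\mathcal V_W\subseteq\mathcal V$.

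As in [1], the coefficients may depend on time. A *periodic network* has periodic, piecewise constant $a(t)$ and $G(t)$, together with a periodic solution $\Sigma(t)>0$ of
$$\dot\Sigma=a\Sigma+\Sigma a^T+G .$$
Here $G(t)\ge0$ is block diagonal, and is positive definite during part of the period. The propagator $P$ over one period then satisfies $P\Sigma(0)P^T<\Sigma(0)$, so the periodic regime is unique and attracting. Its *mean table* is the time average of (11).

**Theorem IV.2.** *Suppose that one of every two nodes can reach the other in $W$. Then the closure of the set of mean tables of periodic networks wired by $W$ is $\{T\in\mathcal V_W:f\in\mathcal P\}$.*

The hypothesis covers directed chains, rings, and all strongly connected graphs.

*Proof.* For $H_B=\frac12\log\det\Sigma_B$, the covariance equation gives
$$f(B)=\dot H_B-\sum_{i\in B}\Bigl(\operatorname{tr}a_{ii}+\tfrac12\operatorname{tr}\bigl[G_{ii}(\Sigma_B^{-1})_{ii}\bigr]\Bigr).\tag{13}$$
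The first term averages to zero. The block $(\Sigma_B^{-1})_{ii}$ is an inverse conditional covariance, so it increases with $B$. Hence the mean inflow lies in $\mathcal P$.

*Step 1: cycles.* Two kinds of noise-free move are available. We may rescale a coordinate by a positive factor. We may also apply a shear $x_p\mapsto x_p+sx_q$ between two coordinates, either within a node or along an edge. Running a sequence of moves backward negates its time-integrated table.

Commutators of shears along a path give the shear from $q$ to $p$ whenever the node of $q$ can reach the node of $p$. By the hypothesis on $W$, the coordinates can be ordered so that every lower triangular matrix with positive diagonal is a product of moves. By Cholesky factorization, moves can carry any positive definite covariance to any other.

Call a piecewise constant protocol with $G\ge0$ a *cycle* if it returns some positive definite covariance to itself. Repeat a cycle $r$ times, then add positive definite noise once and return by moves. This is a periodic network, whose integrated table is $r$ times that of the cycle plus a fixed term. Rescaling time changes the period but not the integrated table, and cycles placed side by side add their tables. So the closure $\bar{\mathcal C}$ of the mean tables is the closed convex cone generated by the integrated tables of cycles.

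*Step 2: tables with $f=0$.* Let $j\ne k$ lie outside $B$, with edges $j\to i$ and $k\to l$, where $i,l\in B$ may coincide. Use scalar nodes, and start from
$$\Sigma=I-\frac{1-\epsilon}{|B|}\mathbf 1_B\mathbf 1_B^T .$$
Apply the commuting shears $x_i\mapsto x_i+s_1x_j$ and $x_l\mapsto x_l+s_2x_k$, while $(s_1,s_2)$ runs through $(0,0),(1,0),(1,1),(0,1),(0,0)$. Only one source acts on each side of this square. By (13), the integrated flows into a set $S$ are $\Delta_S$ from $j$ and $-\Delta_S$ from $k$, where
$$\Delta_S=H_S(1,0)-H_S(0,0)+H_S(0,1)-H_S(1,1).$$

If $S$ contains $j$ or $k$, then $H_S$ is independent of $s_1$ or of $s_2$, and $\Delta_S=0$. Otherwise the covariance of $x_S$ is $\Sigma_S+s_1^2I_{\{i\}\cap S}+s_2^2I_{\{l\}\cap S}$. At $\epsilon=0$ this is singular only if $S\supseteq B$ and $s_1=s_2=0$, and in that case its determinant for $\epsilon>0$ is $\epsilon$.

Divide by $\frac12|\log\epsilon|$ and let $\epsilon\to0$. Writing $\delta_{j,S}$ for the basis vectors of $\mathcal V$ dual to the coordinates $T_{j\to S}$, we get
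$$\pm\sum_{B\subseteq S\subseteq N\setminus\{j,k\}}(\delta_{j,S}-\delta_{k,S})\in\bar{\mathcal C}.$$
Downward induction on $B$ gives $\pm(\delta_{j,B}-\delta_{k,B})\in\bar{\mathcal C}$. These tables span $\{T\in\mathcal V_W:f=0\}$.

*Step 3: tables with $f\in\mathcal M$.* If two scalar nodes $i,j$ can reach each other, shears alone produce $(x_i,x_j)\mapsto(2x_i,x_j/2)$, since they generate $SL_2(\mathbb R)$. Undo this by two rescalings. By (13), the resulting cycle and its reverse have integrated inflows $\pm(1_{i\in B}-1_{j\in B})\log2$.

For $T\in\mathcal V_W$, the inflow vanishes on sets with no incoming edge. Each strongly connected component is the difference of two nested such sets, namely its ancestors with and without the component itself. So an additive inflow sums to zero on each component, and is a linear combination of those just constructed. With Step 2, this gives $\bar{\mathcal C}\supseteq\mathcal V_W\cap\mathcal Z$.

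*Step 4: the generators.* Start from the covariance in (12). With $a=0$, add unit noise to $x_i$ alone for a time $\tau$, and return by moves. By (13), the integrated inflow has class $-\frac\tau2[B\mapsto(\Sigma_B^{-1})_{ii}]+o(\tau)$. As in Theorem IV.1, the image of $\bar{\mathcal C}$ under $T\mapsto[f]$ is closed. It therefore contains every $[e_{i,\mathcal D}]$, and (7) completes the proof. ∎

Some hypothesis on $W$ is needed. If the only edges are $1\to2$ and $3\to4$, the two pairs are independent, so $f(\{2,4\})=f(\{2\})+f(\{4\})$. The table $\delta_{1,\{2\}}+\delta_{1,\{2,3\}}$ violates this, although it lies in $\mathcal V_W$ and has inflow in $\mathcal P$.

## V. Validation

### A. Small networks

For $n=2$, both $\mathcal P$ and $\mathcal K$ are given by (5). Correlated noise does violate it. Take
$$a=-\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad G=\begin{pmatrix}18&12\\12&18\end{pmatrix},\qquad\Sigma=\begin{pmatrix}4&1\\1&4\end{pmatrix}.$$
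Then $a\Sigma+\Sigma a^T+G=0$ and $T_{1\to2}=T_{2\to1}=-\frac14$.

For $n=3$, the twelve flows under local noise are constrained by seven inequalities. With $\{i,j,k\}=\{1,2,3\}$, they are
$$T_{k\to ij}\le T_{jk\to i}+T_{ik\to j},\qquad T_{k\to ij}+T_{ij\to k}\ge0,\qquad T_{1\to23}+T_{2\to13}+T_{3\to12}\ge0 .\tag{14}$$
They hold on $\mathcal P$ by (6) and the inclusion $\mathcal P\subseteq\mathcal K$.

Conversely, the Bondareva–Shapley theorem [13] says that $\mathcal K$ is given by the last four inequalities together with $f(1)+f(2)+f(3)\ge0$, which follows from (14). So after subtracting some $m\in\mathcal M$ we may assume $f\ge0$. Splitting each $f(ij)$ into two nonnegative parts, at most $f(i)$ and $f(j)$, then shows that $f\in\mathcal P$.

As a check, take $G=2I$ and
$$a=\begin{pmatrix}-1&0&0\\1&-2&-2\\0&2&1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0&1/2\\0&4&-7/2\\1/2&-7/2&6\end{pmatrix}.$$
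Here $a\Sigma+I$ is antisymmetric, so $\Sigma$ is the steady covariance. Formulas (8) and (11) give the same inflows:

| $B$ | 1 | 2 | 3 | 12 | 13 | 23 |
|---|---|---|---|---|---|---|
| $f(B)$ | $0$ | $7/4$ | $-7/6$ | $7/4$ | $-28/23$ | $7/47$ |

All the inequalities (14) hold, one of them with equality. Moreover, every componentwise flow between $\{1\}$ and $\{2,3\}$ is zero, while the bulk flow $T_{1\to23}$ is $7/47$.

### B. Bulk versus componentwise flows

The last observation is an instance of a general fact. Let $N=X\sqcup Y$ with $|X|,|Y|\ge2$. Put $\tau_X=\sum_{i\in X}\sum_{j\ne i}T_{j\to i}$, which includes the flows inside $X$, and define $\tau_Y$ likewise.

**Corollary V.1.** *In a steady linear network with independent additive noise,*
$$T_{Y\to X}\le\tau_X,\qquad T_{X\to Y}\le\tau_Y,\qquad T_{X\to Y}+T_{Y\to X}\ge0 .$$
*Any values of the node-to-node flows and the two bulk flows that satisfy these strictly occur in such a network. In nonlinear networks with scalar nodes and $G=I$, any values that satisfy the third inequality strictly occur.*

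*Proof.* The inequalities follow from (5), (6) and (11).

For the converse, choose $\mu$ with $-T_{X\to Y}<\mu<T_{Y\to X}$. For $i\in X$ put $y_i(\{i\})=\sum_{j\ne i}T_{j\to i}$. Choose $y_i(\{i\})>y_i(X)>y_i(N)$ so that the sums over $i\in X$ are $\tau_X$, $T_{Y\to X}$ and $\mu$. Do the same in $Y$, with $-\mu$. Extend each $y_i$ to a strictly decreasing function of $|B|$. The resulting $f$ is interior to $\mathcal P$. Put $T_{j\to B}=f(B)/|B^c|$ for $|B|\ge2$, and apply Theorem IV.1.

In the nonlinear case the $T_{j\to i}$ are not inflows, since $n\ge4$. So the $y_i(\{i\})$ can be taken as large as needed, and Theorem III.3(a) applies. ∎

In particular, the bulk flow may run only from $Y$ to $X$ while all nonzero componentwise flows run from $X$ to $Y$. The agreement seen in the examples of [1] is not a general law.

## VI. Summary

We have determined which information flows the subnetworks of a stochastic network can carry simultaneously. With $f(B)=T_{B^c\to B}$, the closures of the realizable sets are as follows.

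| Network | Complete set of constraints |
|---|---|
| Steady, with independent additive or local noise | $f\in\mathcal P$ |
| Steady, with independent state-dependent noise | $f\in\mathcal K$ |
| Steady, with additive noise correlated between all nodes | none |
| Steady and linear, with independent additive noise | $f\in\mathcal P$; additivity in the source |
| Periodic and linear, wired as in Theorem IV.2 | $f\in\mathcal P$; additivity in the source; nil causality |

In the first four rows every interior point is attained exactly, and in the first three it is attained with scalar nodes. In a fully observed steady state, a violation of (6) rules out local noise, and a violation of (5) rules out independent noise. Apart from boundary cases, membership in $\mathcal P$ and $\mathcal K$ is the strongest possible test of these assumptions from the flows alone.

We have not classified the boundary points that are attained, nor the tables of linear networks with fixed node dimensions. For a prescribed wiring, the autonomous case and the graphs outside Theorem IV.2 also remain open.

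## References

[1] X. S. Liang, The causal interaction between the subnetworks of a complex network, arXiv:2112.14160.

[2] X. S. Liang and R. Kleeman, Phys. Rev. Lett. **95**, 244101 (2005).

[3] X. S. Liang, Phys. Rev. E **94**, 052201 (2016).

[4] C. A. Pires, D. Docquier and S. Vannitsem, Physica D **458**, 133988 (2024).

[5] K. Huang, X. S. Liang and A. Navarra, Koopman estimation of Liang–Kleeman information flow for nonlinear stochastic systems, arXiv:2612.24083.

[6] K. Huang and X. S. Liang, Information flow within infinite-dimensional systems, arXiv:2612.25895.

[7] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).

[8] J. M. Horowitz, Multipartite information flow for multiple Maxwell demons, arXiv:1501.05549.

[9] D. F. Anderson, Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks, arXiv:2605.15401.

[10] C. Cafaro, S. A. Ali and A. Giffin, Phys. Rev. E **93**, 022114 (2016).

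[11] H. Kiwata, Phys. Rev. E **105**, 044130 (2022).

[12] E. A. Carlen, J. Funct. Anal. **101**, 194 (1991).

[13] O. N. Bondareva, Problemy Kibernet. **10**, 119 (1963); L. S. Shapley, Naval Res. Logist. Quart. **14**, 453 (1967).

[14] Y. Sprumont, Games Econ. Behav. **2**, 378 (1990).

[15] H. Norde and H. Reijnierse, Games Econ. Behav. **41**, 322 (2002).

[16] M. Madiman, Cores of cooperative games in information theory, arXiv:0901.0062.

[17] F. Matúš, Infinitely many information inequalities, Proc. IEEE Int. Symp. Inf. Theory, 41 (2007).

[18] M. Ito, A. Saito and T. Nishizeki, Secret sharing scheme realizing general access structure, Proc. IEEE Globecom, 99 (1987).

[19] C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Ann. Appl. Probab. **3**, 897 (1993).
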